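# Approximating the John Ellipsoid to High Accuracy in $n^{\omega}+n^{2.3}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

John showed in 1948 that the largest ellipsoid inside a convex body approximates the body up to a factor depending only on the dimension. Computing this ellipsoid is a basic step in optimization, sampling and experimental design. For a symmetric polytope defined by $A\in\mathbb R^{n\times d}$, the fixed-point algorithms that descend from [Cohen, Cousins, Lee, Yang 2019], including the quantum algorithm of [Li, Song, Yu 2024], take time polynomial in $1/\epsilon$. Interior point methods from the 1990s take time logarithmic in $1/\epsilon$, but need $n^{\omega+1/2}$ operations even with fast matrix multiplication. We give a randomized classical algorithm that uses
$$(n^{\omega+o(1)}+n^{2.3})\cdot\operatorname{polylog}(1/\epsilon)$$
arithmetic operations, with no dependence on any condition number. The same bound holds for minimum-volume enclosing ellipsoids and D-optimal designs.

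## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $P:=\{x:-\mathbf 1_n\le Ax\le\mathbf 1_n\}$. The John ellipsoid $E^*$ of $P$ is its inscribed ellipsoid of maximum volume. It satisfies $E^*\subseteq P\subseteq\sqrt d\,E^*$ [Joh48], and finding it is equivalent to D-optimal design [Tod16].

There are two main families of algorithms for this problem. The first repeatedly reweights the rows of $A$ by their leverage scores [CCLY19, SYYZ22, WY25]. Li, Song and Yu [LSY24] gave a quantum version with running time $\widetilde O(\epsilon^{-2}\sqrt n\,d^{1.5}+\epsilon^{-3}d^\omega)$. These algorithms lose a factor $e^{\epsilon d}$ in volume, so a constant-factor approximation of the volume already requires $\epsilon\approx1/d$.

The second family consists of interior point methods, which take $O(n^{3.5}\log(n/\epsilon))$ operations [Kha96]. They perform about $\sqrt n$ iterations, and each iteration computes all leverage scores and solves a dense $n\times n$ system. Fast matrix multiplication lowers the exponent to $\omega+1/2$.

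For linear programming, the extra $\sqrt n$ can be amortized away [CLS19]. This suggests the following question.

> *Can the John ellipsoid be computed to high accuracy for about the price of a single interior point iteration?*

Two obstacles separate this problem from linear programming. The gradient is a vector of leverage scores, which is expensive to evaluate even once. Moreover, changing one weight changes the Hessian by a matrix of rank up to $d$, so the usual low-rank updates do not apply. We overcome both.

### 1.1 Our Results

**Theorem 1.1** (Main result, informal version of Theorem 6.4). *For $\epsilon\in(0,0.5)$, a randomized algorithm outputs an ellipsoid $E$ such that, with probability at least $1-(\epsilon/n)^{10}$:*

- $\frac1{\sqrt{1+\epsilon}}E\subseteq E^*\subseteq\sqrt{1+\epsilon}\,E$.
- $\frac1{\sqrt{1+\epsilon}}E\subseteq P\subseteq\sqrt{(1+\epsilon)d}\,E$ *and* $\operatorname{vol}(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d}\operatorname{vol}(E^*)$.
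- *The running time is* $(n^{\omega+o(1)}+n^{2.3})\operatorname{polylog}(1/\epsilon)$.

The table compares running times for $n=O(d)$, omitting $n^{o(1)}$ and $\operatorname{polylog}(1/\epsilon)$ factors.

| Method | Time | At $\epsilon=1/n$, $\omega\approx2.371$ |
|---|---|---|
| Quantum fixed point [LSY24] | $\epsilon^{-3}n^\omega$ | $n^{5.37}$ |
| Fixed point [CCLY19] | $\epsilon^{-1}n^\omega$ | $n^{3.37}$ |
| Interior point [NN94, Kha96] | $n^{\omega+1/2}$ | $n^{2.87}$ |
| Theorem 1.1 | $n^\omega+n^{2.3}$ | $n^{2.37}$ |

With schoolbook multiplication our bound is $\widetilde O(n^3)$. To our knowledge, this is the first improvement of the exponent $3.5$ for high accuracy in this regime that does not rely on fast matrix multiplication.

Section 7 shows that the problem is at least as hard as matrix multiplication and linear programming. Our bound matches $n^\omega$ whenever the multiplication exponent in use is at least $2.3$; for smaller exponents the second term may dominate. The result is aimed at $n\le d^2$, the range of support sizes that an optimal design may need. We claim no improvement for much taller matrices.

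**Techniques.** We reduce the problem to $O(\log(n/\epsilon))$ *core programs*. A core program is a log-determinant objective of weight $t$, plus a logarithmic barrier, plus $\frac12\|x\|_2^2$. Its minimizer has norm $O(\sqrt n)$. The Euclidean term has three consequences.

1. For $t\lesssim\sqrt n$, accelerated gradient descent needs only about $n^{1/4}$ iterations.
2. For $t\gtrsim\sqrt n$, the central path can be followed in about $n^{1/4}$ long steps. The Hessian moves slowly in Frobenius norm, so low-rank corrections suffice even though its true changes have high rank.
3. In both regimes, gradient errors can be measured in one fixed norm. A variance-reduced estimator then replaces almost all exact leverage score computations.

**Roadmap.** Section 2 discusses earlier work, and Section 3 collects notation and tools. Section 4 gives the reduction to core programs. Section 5 builds the data structures, which Section 6 uses to prove the main theorem. Section 7 treats Kronecker products and hardness, and Section 8 lists open problems.

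## 2 Related Work

### 2.1 John Ellipsoid Computation

The exponent $3.5$ appears in [KT93, NN94, Kha96, Ans02]. Woodruff and Yasuda [WY25, Question 3.2] ask for the optimal running time. Li, Yu, Jiang, Gao and Han [LYJ+26] reach high accuracy with few leverage score computations, under a nondegeneracy assumption and with instance-dependent costs. High-accuracy algorithms for $\ell_p$ Lewis weights use $\widetilde O(p^2)$ [GSZ26] or $\widetilde O(p)$ [Pad26] such computations. The John ellipsoid is the case $p=\infty$.

### 2.2 Linear and Semidefinite Programming

Linear programs can be solved in about $n^\omega$ time [CLS19, Bra20, LP26]. We borrow the amortization by rectangular matrix multiplication from [CLS19], and the dyadic update schedule from [LV21]. Low-rank spectral updates of a slack matrix appear in the semidefinite solvers of [JKL+20, HJS+22]. Their running times are at least cubic when the number of constraints is comparable to the dimension. Lemma 5.1 is a form of strong self-concordance in the sense of [LLV20].

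### 2.3 Leverage Score Maintenance and First-Order Methods

Lee, Sidford and Wong [LSW15] estimate changes in leverage scores by random projection, and Jiang, Lee, Song and Wong [JLSW20] maintain the scores in several layers. Lemma 5.3 builds on these ideas and on the diagonal estimator of [BKS07]. Its control variate makes the error quadratic in the step length. We also use accelerated proximal gradient descent [Tse08] with inexact gradients [SRB11], and relative smoothness [BBT17, LFN18]. We prove the versions that we need.

## 3 Preliminary

### 3.1 Notations

We count exact operations on real numbers, including square roots and Gaussian samples. Quotients and functions of vectors are taken entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm. Put
$$\Lambda:=\lceil C_0\log(n/\epsilon)\rceil,\qquad r:=\lceil\Lambda^{10}\sqrt n\rceil .$$
Constants in $O(\cdot)$ do not depend on $C_0$, which is a sufficiently large absolute constant. The notation $\widetilde O(\cdot)$ hides powers of $\Lambda$.

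The algorithm relies on $\operatorname{poly}(n,\Lambda)$ random events. Each uses fresh randomness and fails with probability $O(e^{-\Lambda})$ conditionally on the past. We assume throughout that none fails.

Let $\chi(y):=y-1-\log y$. Then
$$\chi(y)\ge\tfrac14\min\{|y-1|,|y-1|^2\},\qquad \chi(e^\mu)+\chi(e^{-\mu})=4\sinh^2(\mu/2)\ge\mu^2 .$$

For positive definite $X,Y$, let $\mu(X,Y)$ be the sorted vector of logarithms of the eigenvalues of $X^{-1}Y$. Define $\operatorname{dist}_p(X,Y):=\|\mu(X,Y)\|_p$ and
$$J(X,Y):=\sum_j4\sinh^2(\mu_j/2)=\|X^{-1/2}(X-Y)Y^{-1/2}\|_F^2 .$$
In particular, $\operatorname{dist}_2^2\le J$.

### 3.2 Basic Tools

Let $\mathrm{MM}(s)$ bound the cost of a matrix product with dimensions $n,n,s$ in any order, and write $\mathrm{MM}(n^\kappa)=n^{\omega(\kappa)+o(1)}$. Orthonormalizing $s$ vectors, or updating an explicit inverse after a rank-$s$ change, costs $\widetilde O(\mathrm{MM}(s))$.

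**Fact 3.1** (Rectangular multiplication, [LR83, LU18]). *The function $\omega(\kappa)$ is convex, and $\omega(1/2)<2.045$. Hence*
$$\mathcal T:=\max_{\sqrt n\le s\le n}\sqrt{n/s}\cdot\mathrm{MM}(s)\le n^{\max\{\omega,\ \omega(1/2)+1/4\}+o(1)}=O(n^{\omega+o(1)}+n^{2.296}).$$

**Fact 3.2** (Positive definite matrices, see [Bha07]).

1. *$\operatorname{dist}_2$ is the geodesic distance for the length element $\|X^{-1/2}\dot XX^{-1/2}\|_F$. The geodesic between two matrices $\succeq I$ stays $\succeq I$.*
2. *Replacing $X$ by $X'$ changes each entry of $\mu(X,Y)$ by at most $\operatorname{dist}_\infty(X,X')$. The same holds for $Y$.*
3. *If $0\preceq K\preceq K'$, then $0\preceq K\circ K\preceq K'\circ K'$.*

**Fact 3.3** (Perturbing $J$). *If $\operatorname{dist}_2(X,X')$ and $\operatorname{dist}_2(Y,Y')$ are at most $\alpha\le1/2$, then $J(X',Y')\le10J(X,Y)+16\alpha^2$.*

*Proof.* The entries of $\mu(X',Y')$ of absolute value at most $2$ contribute at most $2\operatorname{dist}_2(X',Y')^2\le2(\sqrt{J(X,Y)}+2\alpha)^2$. Every other entry is within $1$ of the corresponding entry of $\mu(X,Y)$, so it contributes at most $6$ times as much as that entry. ∎

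**Lemma 3.4** (Range finder, [HMT11, Theorem 9.1]). *Let $Z$ be a symmetric $m\times m$ matrix and $\Gamma$ a standard Gaussian $m\times s$ matrix, where $s<m\le n$. Let $\Pi$ project onto the orthogonal complement of the range of $Z\Gamma$. Then $\|Z\Pi\|\le e^{3\Lambda}\sigma_{s+1}(Z)$, except with probability $O(e^{-\Lambda})$.*

The cited theorem gives the factor $1+\|\Gamma_2\|\|\Gamma_1^{-1}\|$, where $\Gamma_1$ and $\Gamma_2$ are Gaussian and $\Gamma_1$ is $s\times s$. The form above follows from $\Pr[\|\Gamma_1^{-1}\|\ge y]=O(\sqrt s/y)$ [SST06].

## 4 Problem Formulation

### 4.1 Dual Program and Approximate Solution

Let $a_i^\top$ be the rows of $A$. For $w\ge0$, define
$$M(w):=\sum_iw_ia_ia_i^\top,\qquad f_i(w):=a_i^\top M(w)^{-1}a_i,\qquad\Phi(w):=\sum_iw_i-\log\det M(w).$$
The function $\Phi$ is convex, $\nabla\Phi=\mathbf 1-f$, and the leverage scores $w_if_i(w)$ are at most $1$.

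Fix a minimizer $w^*$, which need not be unique. It satisfies $f_i(w^*)\le1$ and $w_i^*=w_i^*f_i(w^*)\le1$. Moreover, $\sum_iw_i^*=d$ and $E^*=\{x:x^\top M(w^*)x\le1\}$ [Tod16]. Write $\operatorname{gap}(w):=\Phi(w)-\Phi(w^*)$.

**Lemma 4.1** (Small gap suffices). *If $\operatorname{gap}(w)\le\epsilon^2/16$, then $(1+\epsilon)^{-1}M(w^*)\preceq M(w)\preceq(1+\epsilon)M(w^*)$ and $\sum_iw_i=(1\pm\epsilon)d$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $M(w^*)^{-1}M(w)$, and let $\theta:=\sum_iw_i(1-f_i(w^*))\ge0$. Then $\sum_iw_i=\theta+\sum_j\lambda_j$ and $\operatorname{gap}(w)=\theta+\sum_j\chi(\lambda_j)$. Hence $\theta\le\epsilon^2/16$ and $|\lambda_j-1|\le\epsilon/2$. ∎

### 4.2 The Core Program

Let $B\in\mathbb R^{n\times d}$ have rows $b_i^\top$, and let $c\in\mathbb R^n$. For $x>0$, put
$$S(x):=I+\sum_ix_ib_ib_i^\top,\qquad\phi(x):=c^\top x-\log\det S(x),$$
$$R(x):=\tfrac12\|x\|^2-\sum_i\log x_i,\qquad F_t:=t\phi+R .$$
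Let $x_t$ be the unique minimizer of $F_t$. Write $K(x):=BS(x)^{-1}B^\top$, and let $q(x)$ be its diagonal. Then $\nabla\phi=c-q$ and $\nabla^2\phi=K\circ K$.

**Definition 4.2** (Core program). A *core program* is a triple $(B,c,\bar t)$ such that

- $\sum_i\|b_i\|^2b_ib_i^\top\preceq10I$ and $0\le c_i\le3$;
- $1\le\bar t\le144n/\epsilon^2$ and $\|x_{\bar t}\|^2\le11n$.

A point $x$ is *$t$-centered* if $F_t(x)\le F_t(x_t)+0.01$. Solving the program means finding a $\bar t$-centered point.

Since $\nabla F_t(x_t)=0$, we have
$$F_t(x)-F_t(x_t)=t\sum_j\chi\big(e^{\mu_j(S(x_t),S(x))}\big)+\tfrac12\|x-x_t\|^2+\sum_i\chi(x_i/x_{t,i}).\tag{1}$$
Thus a $t$-centered point satisfies
$$\|x-x_t\|\le0.2,\qquad\|x/x_t-\mathbf 1\|\le0.2,\qquad R(x_t)-R(x)\le0.2(\|x_t\|+\sqrt n),\tag{2}$$
where the last bound follows from the first two and the convexity of $R$.

The first condition of Definition 4.2 gives, for every $d\times d$ matrix $Z$,
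$$\sum_i(b_i^\top Zb_i)^2\le\sum_i\|b_i\|^2\|Zb_i\|^2\le10\|Z\|_F^2 .\tag{3}$$
By duality, $\|S(x)-S(y)\|_F^2\le10\|x-y\|^2$. Since $S\succeq I$, it follows that
$$J(S(x),S(y))\le10\|x-y\|^2,\qquad\nabla^2\phi\preceq10I.\tag{4}$$

**Lemma 4.3** (Central path). *For a core program and $1\le t\le t'\le\bar t$:*

- *$\|x_t\|^2+n\le n\Lambda$, and every coordinate of $x_t$ is at least $e^{-\Lambda}$.*
- *Each of $F_{t'}(x_t)-F_{t'}(x_{t'})$, $\ tJ(S(x_t),S(x_{t'}))$ and $\|\log x_t-\log x_{t'}\|^2$ is at most $n\Lambda(t'/t-1)^2$.*

*Proof.* Stationarity gives $1/x_{t,i}\le x_{t,i}+3t$. Adding the optimality inequalities for $\phi+R/t$ and $\phi+R/\bar t$ gives $R(x_t)\le R(x_{\bar t})$. As $y^2/4\ge\log y$,
$$\tfrac14\|x_t\|^2\le R(x_t)\le R(x_{\bar t})\le5.5n+n\log(\sqrt{11n}+3\bar t).$$
This proves the first item.

At $x=x_t$ we have $t\nabla\phi=-\nabla R$ and $\nabla^2F_t\succeq\nabla^2R$. Differentiating the stationarity condition gives
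$$-\frac{\mathrm d}{\mathrm dt}\phi(x_t)=\nabla\phi^\top(\nabla^2F_t)^{-1}\nabla\phi\le\frac1{t^2}\sum_i\frac{(x_i^2-1)^2}{x_i^2+1}\le\frac{n\Lambda}{t^2}.$$
Therefore
$$[F_{t'}(x_t)-F_{t'}(x_{t'})]+[F_t(x_{t'})-F_t(x_t)]=(t'-t)(\phi(x_t)-\phi(x_{t'}))\le n\Lambda(t'/t-1)^2 .$$
Expanding both brackets by Eq. (1) proves the second item. ∎

### 4.3 Reduction to Core Programs

**Algorithm 1** $\mathrm{HighAccuracyJE}(A,\epsilon)$

1. Set $v\gets\mathbf 1_n$ and $t\gets1$.
2. While $t<144n/\epsilon^2$:
   - Factor $M(v)/2=CC^\top$. Set $b_i\gets v_i^{1/4}C^{-1}a_i$ and $c\gets\sqrt v$.
   - Find a $t$-centered point $\tilde x$ of $(B,c,t)$, using Lemmas 6.1 and 6.3.
   - Set $v\gets v/2+\sqrt v\circ\tilde x$ and $t\gets3t/2$.
3. Return $v$.

**Lemma 4.4** (Reduction). *Let $\pi(v):=\sum_iw_i^*/v_i$. Every triple built by Algorithm 1 is a core program. Whenever the loop condition is tested,*
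$$t\operatorname{gap}(v)+\tfrac14\pi(v)\le9n,\qquad\tfrac1{2t}\le v_i\le5,\qquad f_i(v)\le2.5 .$$

*Proof.* Initially $M(\mathbf 1)\succeq M(w^*)$, so $\operatorname{gap}(\mathbf 1)\le n-d$. Also $\pi(\mathbf 1)=d$ and $f_i(\mathbf 1)\le1$.

Assume the invariants. Then $c_i\le\sqrt5$ and $\|b_i\|^2=2\sqrt{v_i}f_i(v)\le5\sqrt{v_i}$, so
$$\sum_i\|b_i\|^2b_ib_i^\top\preceq5C^{-1}M(v)C^{-\top}=10I .$$
Up to a constant, $\phi(x)=\Phi(v/2+\sqrt v\circ x)$. Put $z:=\sqrt v\circ x_t$ and $w:=v/2+z$. Stationarity reads
$$t(1-f_i(w))=1/z_i-z_i/v_i .\tag{5}$$

*The potential.* By convexity,
$$\langle\nabla\Phi(w),w^*/2-z\rangle\le\Phi\big(\tfrac{v+w^*}2\big)-\Phi(w)\le\tfrac12\operatorname{gap}(v)-\operatorname{gap}(w).$$
Substitute Eq. (5), and use $\frac12z_iw_i^*\le\frac12z_i^2+\frac18w_i^*$, which holds because $w_i^*\le1$. This gives
$$t\operatorname{gap}(w)+\tfrac12\pi(z)+\tfrac12\|x_t\|^2\le n+\tfrac12\big(t\operatorname{gap}(v)+\tfrac14\pi(v)\big)\le5.5n .$$
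In particular $\|x_t\|^2\le11n$, so the triple is a core program.

Let $v'$ be the next iterate. By Eq. (2),
$$t\operatorname{gap}(v')-t\operatorname{gap}(w)\le0.01+0.2(\|x_t\|+\sqrt n)\le\tfrac12\|x_t\|^2+\tfrac n2 .$$
Hence $t\operatorname{gap}(v')+\frac12\pi(z)\le6n$. Since $v'\ge0.8z$, we get $\frac32t\operatorname{gap}(v')+\frac14\pi(v')\le9n$.

*The coordinate bounds.* We use Eq. (5), together with $1/v_i\le2t$ and $z_if_i(w)\le1$.

- From $f_i(w)\le1+2z_i$ we get $f_i(w)^2\le f_i(w)+2$, so $f_i(w)\le2$. As $v'\ge0.8w$, we have $f_i(v')\le2.5$.
- From $tz_i\le1+tz_if_i(w)$ we get $z_i\le2$, so $v_i'\le2.5+2.4\le5$.
- From $1/(tz_i)\le1+2z_i\le1+2tz_i$ we get $tz_i\ge1/2$, so $\frac32tv_i'\ge0.6$. ∎

## 5 Maintaining Hessians and Leverage Scores

In this section and the next, we fix a core program.

### 5.1 The Hessian Moves Slowly

**Lemma 5.1** (Hessian drift). *For $S\succeq I$, let $H_t(S):=I+t(BS^{-1}B^\top)\circ(BS^{-1}B^\top)$. For all $S,S'\succeq I$,*
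$$\operatorname{dist}_2(H_t(S),H_t(S'))\le7\sqrt t\,\operatorname{dist}_2(S,S').$$

*Proof.* By Fact 3.2, it suffices to compare speeds along a curve of matrices $S\succeq I$. Let $\Delta:=S^{-1/2}\dot SS^{-1/2}$ and $u_i:=S^{-1/2}b_i$. Let $U$ have rows $\sqrt t\,(u_i\otimes u_i)^\top$. Then $H=I+UU^\top$ and $\dot H=-2U(\Delta\otimes I)U^\top$. Therefore
$$\|H^{-1/2}\dot HH^{-1/2}\|_F^2\le4\|U(\Delta\otimes I)\|_F^2=4t\sum_i\|u_i\|^2\|\Delta u_i\|^2\le40t\|\Delta\|_F^2 .$$
The first step uses $\|H^{-1/2}\|\le1$ and $\|U^\top H^{-1/2}\|\le1$. The last uses $\|u_i\|\le\|b_i\|$ and Eq. (3) with $Z=\Delta S^{-1/2}$. ∎

### 5.2 Lazy Spectral Approximation

For an integer $k\ge1$, let $p(k)$ be $k$ with its lowest nonzero binary digit cleared, and let
$$r_k:=\min\{n,(k-p(k))^2r\}.$$
All our sequences have length $T=\widetilde O(n^{1/4})$. Thus each chain $k,p(k),p(p(k)),\dots,0$ has length at most $\Lambda$. At most $T/2^j$ indices have $k-p(k)=2^j$, so Fact 3.1 gives
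$$\mathrm{MM}(n)+\sum_{k=1}^T\mathrm{MM}(r_k)=\widetilde O(\mathcal T).\tag{6}$$

**Lemma 5.2** (Lazy approximation). *Suppose that matrices $X_0,\dots,X_T$ of order $m\le n$ arrive online and satisfy the following conditions:*

- *$I\preceq X_k\preceq e^\Lambda I$, and $X_k$ can be multiplied by $s$ vectors in time $O(\mathrm{MM}(s))$.*
- *All but $r_k$ entries of $\mu(X_{p(k)},X_k)$ lie in $[-\eta,\eta]$, where $\eta\le\Lambda^{-3}$.*

*Then in total time $\widetilde O(\mathcal T)$ we can compute, online, explicit matrices $\bar X_k$ and $\bar X_k^{-1}$ such that:*

- $\operatorname{dist}_\infty(\bar X_k,X_k)=O(\Lambda\eta)$.
- *$\bar X_k-\bar X_{p(k)}$ and $\bar X_k^{-1}-\bar X_{p(k)}^{-1}$ have rank $O(r_k)$ and are available in factored form.*

*Proof.* With each $\bar X_k$ we store a factor $C$ satisfying $CC^\top=\bar X_k$, along with $C^{-1}$. If $k=0$ or $r_k\ge m$, take $\bar X_k=X_k$.

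Otherwise, let $C$ be the factor of $\bar X_{p(k)}$, and put
$$Z:=C^{-1}X_kC^{-\top}-I,\qquad\sigma:=\eta+\operatorname{dist}_\infty(\bar X_{p(k)},X_{p(k)}).$$
Inductively $\sigma\le1/\Lambda$. By Fact 3.2, $\sigma_{r_k+1}(Z)\le e^\sigma-1$.

Apply Lemma 3.4 to $Z^j$, with $j=\Lambda^2$ and $s=r_k$. We obtain a projection $\Pi$ of corank at most $r_k$ with $\|Z^j\Pi\|\le\alpha^j$, where $\alpha=(1+O(1/\Lambda))\sigma$.

Let $y$ be a unit vector in the range of $\Pi$. The spectral measure of $Z$ at $y$ has $2j$-th moment at most $\alpha^{2j}$. Hence $|y^\top Zy|\le\alpha$, and the measure has mass at most $4^{-j}$ outside $[-2\alpha,2\alpha]$. Since $I+Z\succeq e^{-2\Lambda}I$,
$$y^\top(I+Z)^{-1}y\le(1-2\alpha)^{-1}+4^{-j}e^{2\Lambda}=1+O(1/\Lambda).$$
These two bounds give
$$\|(I+Z)^{-1/2}\,\Pi Z\Pi\,(I+Z)^{-1/2}\|\le(1+O(1/\Lambda))\sigma .$$

Set $\bar X_k:=C(I+Z-\Pi Z\Pi)C^\top$. Then $\operatorname{dist}_\infty(\bar X_k,X_k)\le(1+O(1/\Lambda))\sigma$. Iterating along a chain of length at most $\Lambda$ gives the error bound $O(\Lambda\eta)$.

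The matrix $Z-\Pi Z\Pi$ has rank at most $2r_k$, and its range lies in the sum of the ranges of $I-\Pi$ and $Z(I-\Pi)$. Write it as $U(GG^\top-I)U^\top$, where $U$ has at most $2r_k$ orthonormal columns. The new factor is $C(I+U(G-I)U^\top)$, and its inverse is $(I+U(G^{-1}-I)U^\top)C^{-1}$. Step $k$ costs $\widetilde O(\mathrm{MM}(r_k))$, and Eq. (6) bounds the total. ∎

### 5.3 Leverage Scores with Second-Order Error

**Lemma 5.3** (Score maintenance). *Suppose that points $y_0,\dots,y_T>0$ arrive online and satisfy the following conditions:*

- *$S(y_k)\preceq e^\Lambda I$, and $J(S(y_k),S(y_l))\le(k-l)^2\ell^2$ for all $k,l$.*
- *$\ell\ge e^{-\Lambda}$ and $\eta:=\ell/\sqrt r\le\Lambda^{-3}$.*

*Then in total time $\widetilde O(\mathcal T)$ we can compute, online:*

- *vectors $\tilde q_k$ with $\|\tilde q_k-q(y_k)\|=O(\Lambda^3\eta^2)$;*
- *explicit matrices $\bar K_k=B\bar Q_kB^\top$ with $\operatorname{dist}_\infty(\bar Q_k,S(y_k)^{-1})=O(\Lambda\eta)$.*

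*Proof.* Since $\operatorname{dist}_2^2\le J$, the matrices $S(y_k)$ satisfy the hypotheses of Lemma 5.2. Let $\bar Q_k$ be the inverses that it returns. We obtain $\bar K_k$ from $\bar K_{p(k)}$ by a rank-$O(r_k)$ update.

If $k=0$ or $r_k=n$, compute $q(y_k)$ exactly. Otherwise write $p=p(k)$, $Q_k=S(y_k)^{-1}$ and $\Delta=S(y_k)-S(y_p)$. Since $Q_k-Q_p=-Q_k\Delta Q_p$,
$$q(y_k)-q(y_p)=-(\bar K_k\circ\bar K_p)(y_k-y_p)+(b_i^\top Zb_i)_{i\le n},\qquad Z:=\bar Q_k\Delta\bar Q_p-Q_k\Delta Q_p .\tag{7}$$
The first term on the right can be computed exactly in $O(n^2)$ time.

To bound $Z$, write $\bar Q_l=Q_l^{1/2}(I+Y_l)Q_l^{1/2}$ with $\|Y_l\|=O(\Lambda\eta)$. Let $W:=Q_k^{1/2}\Delta Q_p^{1/2}$, so that $\|W\|_F^2=J(S(y_k),S(y_p))$. As $Q_k,Q_p\preceq I$,
$$\|Z\|_F\le\|(I+Y_k)W(I+Y_p)-W\|_F=O(\Lambda\eta)\,(k-p)\ell .$$

Draw $r_k$ standard Gaussian vectors $\xi$, and estimate $b_i^\top Zb_i$ by the average of $(b_i^\top\xi)(\xi^\top Zb_i)$. The terms are unbiased and subexponential. By Bernstein's inequality, the error is $O(\Lambda\|b_i\|\|Zb_i\|/\sqrt{r_k})$. By Eq. (3), the error vector has norm
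$$O(\Lambda\|Z\|_F/\sqrt{r_k})=O(\Lambda^2\eta^2).$$
Let $\tilde q_k$ be $\tilde q_p$ plus the resulting estimate of Eq. (7). Errors add along a chain of length at most $\Lambda$, which gives the stated accuracy.

The estimator needs products of $Z^\top=\bar Q_p\Delta\bar Q_k+Q_k-Q_p$ with $r_k$ vectors. We apply $Q_k$ and $Q_p$ by Richardson iteration, preconditioned by $\bar Q_k$ and $\bar Q_p$. After $O(\Lambda)$ iterations, the added error in the estimate is below $\eta^2$. Thus step $k$ costs $\widetilde O(\mathrm{MM}(r_k))$, and Eq. (6) applies. ∎

## 6 Main Algorithm

### 6.1 Small Weights: Acceleration

**Lemma 6.1** (Starting point). *If $1\le t\le\min\{\bar t,\Lambda\sqrt n\}$, a $t$-centered point can be found in time $\widetilde O(\mathcal T)$.*

*Proof.* Write $F_t=f+g$, where $g(x)=-\sum_i\log x_i$. By Eq. (4), $f$ is $1$-strongly convex and $\beta$-smooth on the positive orthant, with $\beta=10t+1$. We describe a run that starts from $u_0=z_0>0$ with $\|u_0-x_t\|\le\rho$, where $1/20\le\rho\le\Lambda\sqrt n$.

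Let $\alpha_k:=k/(2\beta)$ and $s_k:=\sum_{j\le k}\alpha_j$, so that $\beta\alpha_k^2\le s_k$. Given $e_k$ with $\|e_k-\nabla f(y_k)\|\le\rho/100$, iterate
$$y_k=\frac{s_{k-1}u_{k-1}+\alpha_kz_{k-1}}{s_k},$$
$$z_k=\arg\min_z\Big\{\alpha_k(\langle e_k,z\rangle+g(z))+\tfrac12\|z-z_{k-1}\|^2\Big\},\qquad u_k=\frac{s_{k-1}u_{k-1}+\alpha_kz_k}{s_k}.$$
Computing $z_k$ amounts to solving $n$ quadratic equations. Stop at the first $T$ with $s_T\ge16$. Then $T=O(\sqrt t)$ and $s_T\le48$.

*Convergence.* Smoothness and convexity give
$$s_kF_t(u_k)\le s_{k-1}F_t(u_{k-1})+\alpha_k\big(f(x_t)+\langle\nabla f(y_k),z_k-x_t\rangle+g(z_k)\big)+\tfrac12\|z_k-z_{k-1}\|^2 .$$
Optimality of $z_k$ gives
$$\alpha_k\big(\langle e_k,z_k-x_t\rangle+g(z_k)-g(x_t)\big)\le\tfrac12\big(\|z_{k-1}-x_t\|^2-\|z_k-x_t\|^2-\|z_k-z_{k-1}\|^2\big).$$
Let $V_k^2:=2s_k(F_t(u_k)-F_t(x_t))+\|z_k-x_t\|^2$. Combining the two inequalities yields $V_k^2\le V_{k-1}^2+\alpha_k\rho V_k/50$. Hence $V_k\le V_{k-1}+\alpha_k\rho/50$, and so $V_k\le2\rho$ throughout. It follows that
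$$F_t(u_T)-F_t(x_t)\le\rho^2/8,\qquad\|u_T-x_t\|\le\rho/2 .$$

*Gradients.* Inductively, all iterates lie within $2\rho$ of $x_t$. Since $\alpha_k/s_k=2/(k+1)$, we have $\|y_{k+1}-y_k\|\le16\rho/(k+1)$. Subdivide the polygon $y_1,y_2,\dots$ into pieces of length at most $\rho n^{-1/4}/4$. This produces $\widetilde O(n^{1/4})$ points.

By Eq. (4), Lemma 5.3 applies with $\ell=\rho n^{-1/4}$, so $\eta\le\rho n^{-1/2}\Lambda^{-5}\le\Lambda^{-4}$. The gradient error is $O(t\Lambda^3\eta^2)=O(\rho\Lambda^{-5})$, which is at most $\rho/100$.

A run therefore costs $\widetilde O(\mathcal T)$. By Lemma 4.3, we may start from $\mathbf 1_n$ with $\rho=\Lambda\sqrt n$. Halve $\rho$ after each run, and stop after the first run with $\rho\le1/10$. ∎

### 6.2 One Long Step

The next lemma removes a gap of order $\sqrt n$ in nearly quadratic time.

**Lemma 6.2** (Long step). *Let $F=F_t$ and $\Omega:=\{x>0:F(x)\le F(x_t)+3\sqrt n\}$. Suppose that we are given:*

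- *a point $x^0$ with $F(x^0)\le F(x_t)+2\sqrt n$ and $\|\nabla F(x^0)\|\le e^{2\Lambda}$;*
- *an oracle for $\nabla F$ on $\Omega$, with Euclidean error at most $\delta:=1/\Lambda$;*
- *a matrix $\widetilde H\succeq I/2$ with $\frac14\widetilde H\preceq I+t\nabla^2\phi\preceq4\widetilde H$ on $\Omega$;*
- *a vector $\bar x$ with $\|\log\bar x-\log x^0\|_\infty\le0.1$, and the matrix $N=(\widetilde H+\operatorname{diag}(\bar x)^{-2})^{-1}$.*

*Then a $t$-centered point can be found with $O(\Lambda)$ oracle calls and $\widetilde O(n^2)$ further operations.*

*Proof.* The idea is to replace the barrier by a comparable function that is exactly quadratic in most coordinates.

*The reference function.* Let $\psi$ be the $C^2$ function on $(0,\infty)$ with
$$\psi(y)=y^2/2\ \text{ on }[1/2,2],\qquad\psi''(y)=\tfrac1{4y^2}\ \text{ for }y\le1/2,\qquad\psi''(y)=\tfrac4{y^2}\ \text{ for }y\ge2 .$$
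Define
$$h(x):=\tfrac12x^\top\widetilde Hx+\sum_i\psi(x_i/\bar x_i),\qquad D(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .$$
Since $y^2\psi''(y)\in[1/4,4]$, we have $\frac14\nabla^2h\preceq\nabla^2F\preceq4\nabla^2h$ on $\Omega$. Also $D(u,x)\ge\|u-x\|^2/4$.

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2h(x)$, with dual norm $\|\cdot\|_x^*$. If $\|u-x\|_x\le1/4$, then $u_i/x_i\in[1/2,3/2]$, and so
$$\tfrac14\nabla^2h(x)\preceq\nabla^2h(u)\preceq4\nabla^2h(x).\tag{8}$$
Thus $D(u,x)\ge1/128$ when $\|u-x\|_x=1/4$. By convexity, for all $u,x>0$,
$$\|u-x\|_x\le\tfrac14+32D(u,x).\tag{9}$$

*The rounds.* Starting from $x=x^0$, we perform $400\Lambda+1$ rounds. In each round we query an estimate $e$ of $\nabla F(x)$ and form
$$m(u):=\langle e,u-x\rangle+5D(u,x).$$
We then replace $x$ by a point $x^+$ with $m(x^+)\le0$ and $\|\nabla m(x^+)\|^*_{x^+}\le\delta$.

For $u,x\in\Omega$, the Hessian comparison and $D(u,x)\ge\|u-x\|^2/4$ give
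$$F(u)-F(x)-\delta^2\le m(u)\le F(u)-F(x)+\tfrac{39}8D(u,x)+8\delta^2 .\tag{10}$$
Suppose that $F(x)+\delta^2<F(x_t)+3\sqrt n$. Then $m>0$ on the boundary of $\Omega$. The convex set $\{m\le0\}$ contains $x$, so it lies inside $\Omega$, and $F(x^+)\le F(x)+\delta^2$. Because $(400\Lambda+1)\delta^2<1$, the supposition holds in every round.

Next, combine Eqs. (9) and (10) with the identity
$$m(x_t)=m(x^+)+\langle\nabla m(x^+),x_t-x^+\rangle+5D(x_t,x^+).$$
We obtain
$$F(x^+)-F(x_t)+(5-32\delta)D(x_t,x^+)\le\tfrac{39}8D(x_t,x)+\delta .\tag{11}$$
Hence $D(x_t,x^+)\le0.99D(x_t,x)+\delta$. Initially $D(x_t,x^0)\le4\langle\nabla F(x^0),x^0-x_t\rangle\le e^{3\Lambda}$. After $400\Lambda$ rounds, $D(x_t,x)\le101\delta$. By Eq. (11), the last round returns a $t$-centered point.

*Implementing a round.* Start at $u=x$. Compute $p=-\nabla^2h(u)^{-1}\nabla m(u)$ and $\lambda=\|p\|_u=\|\nabla m(u)\|_u^*$. If $\lambda\le\delta$, stop. Otherwise move to $u+\frac{\delta}{20\lambda}p$ and repeat.

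By Eq. (8), each move lowers $m$ by at least $\delta^2/40$. All iterates satisfy $m\le0$ and therefore lie in $\Omega$. There $m\ge-3\sqrt n-\delta^2$, so the number of moves is $O(\Lambda^2\sqrt n)$.

Let $\mathcal I:=\{i:u_i/\bar x_i\notin[1/2,2]\}$. For $i\in\mathcal I$, either $u_i$ or $x_i^0$ differs from $x_{t,i}$ by a factor of at least $e^{1/4}$. Both $u$ and $x^0$ lie in $\Omega$, so Eq. (1) gives $|\mathcal I|=O(\sqrt n)$. We have
$$\nabla h(u)=N^{-1}u+s,\qquad\nabla^2h(u)=N^{-1}+\Sigma,$$
where the vector $s$ and the diagonal matrix $\Sigma$ are supported on $\mathcal I$.

At the start of the round, compute $e_0:=e-5\nabla h(x)$, $Ne_0$ and $N^{-1}x$ in $O(n^2)$ time. Maintain both $u$ and $N^{-1}u$. Then
$$\nabla m(u)=e_0+5N^{-1}u+5s,\qquad N\nabla m(u)=Ne_0+5u+5Ns,$$
and both vectors cost $O(n|\mathcal I|)$ operations.

To solve $(I+N\Sigma)p=-N\nabla m(u)$, first solve the equations indexed by $\mathcal I$. They involve only $p_{\mathcal I}$, and they form a nonsingular system because $I+N\Sigma$ is nonsingular and block triangular. Substitution gives the other coordinates. Finally, $N^{-1}p=-\nabla m(u)-\Sigma p$ and $\lambda^2=-p^\top\nabla m(u)$.

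A move thus costs $O(n|\mathcal I|+|\mathcal I|^3+n)=O(n^{3/2})$, and a round costs $\widetilde O(n^2)$. ∎

### 6.3 Large Weights: Following the Path

**Lemma 6.3** (Doubling the weight). *Let $\Lambda\sqrt n\le\tau\le\tau'\le\min\{2\tau,\bar t\}$. Given a $\tau$-centered point, a $\tau'$-centered point can be found in time $\widetilde O(\mathcal T)$.*

*Proof.* Let $T:=\lceil\Lambda n^{1/4}\rceil$ and $t_k:=\tau+k(\tau'-\tau)/T$. For a pair $t_k,t_l$, each quantity in the second item of Lemma 4.3 is at most $(k-l)^2\sqrt n$.

Step $k$ applies Lemma 6.2 with $t=t_{k+1}$. It turns a $t_k$-centered point $x^{(k)}$ into a $t_{k+1}$-centered point $x^{(k+1)}$. Let $\Omega_k$ be the sublevel set of this step. We supply the four inputs in turn.

*Starting point.* Put $\gamma:=t_{k+1}/t_k-1\le1/T$, so that $F_{t_{k+1}}=(1+\gamma)F_{t_k}-\gamma R$. By Eq. (2) and Lemma 4.3,
$$F_{t_{k+1}}(x^{(k)})-F_{t_{k+1}}(x_{t_k})\le0.02+\sqrt{n\Lambda}/T\le\sqrt n .$$
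So $x^{(k)}$ is within $2\sqrt n$ of the minimum of $F_{t_{k+1}}$. The gradient bound follows from Eq. (2) and the first item of Lemma 4.3.

*Gradient oracle.* Let $y\in\Omega_k$. By Eq. (1), $S(y)\preceq e^\Lambda I$ and
$$\operatorname{dist}_2(S(y),S(x_{t_{k+1}}))^2=O(\sqrt n/\tau)=O(1/\Lambda).\tag{12}$$
By Fact 3.3 and Lemma 4.3, all $y\in\Omega_k$ and $y'\in\Omega_l$ satisfy
$$J(S(y),S(y'))=O\big((1+|k-l|)^2\sqrt n/\tau\big).\tag{13}$$

List the $O(\Lambda T)$ oracle queries of all steps in order. Every step makes at least one query, so Lemma 5.3 applies to this list with $\ell^2=\Theta(\sqrt n/\tau)$. Here $\eta=O(\Lambda^{-5}\tau^{-1/2})$. The gradient error is $O(\tau\Lambda^3\eta^2)=O(\Lambda^{-7})$, which is at most $1/\Lambda$.

*Hessian.* The first query of step $k$ is $x^{(k)}$. Let $\bar K$ be the matrix returned for it, and set $X_k:=I+\tau\bar K\circ\bar K$. By Fact 3.2 and Eq. (4), we have $I\preceq X_k\preceq e^\Lambda I$ and
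$$\operatorname{dist}_\infty\big(X_k,H_\tau(S(x^{(k)}))\big)=O(\Lambda^{-4}).$$
By Lemma 5.1 and Eq. (13), for $k\ne l$,
$$\operatorname{dist}_2\big(H_\tau(S(x^{(k)})),H_\tau(S(x^{(l)}))\big)=O(|k-l|\,n^{1/4}).$$
Note that $\tau$ has cancelled. It follows that all but $r_k$ entries of $\mu(X_{p(k)},X_k)$ have absolute value $O(\Lambda^{-4})$.

Lemma 5.2 therefore gives matrices $\widetilde H_k$ with $\operatorname{dist}_\infty(\widetilde H_k,X_k)=O(\Lambda^{-2})$. By Eq. (12), $H_\tau(S(y))$ varies by a factor $1+O(\Lambda^{-1/2})$ on $\Omega_k$. Since $\tau\le t_{k+1}\le2\tau$, the matrix $\widetilde H_k$ meets the third requirement.

*Scaling and inverse.* Set $\bar x^{(0)}:=x^{(0)}$. Obtain $\bar x^{(k)}$ from $\bar x^{(p(k))}$ by resetting coordinate $i$ to $x_i^{(k)}$ whenever
$$|\log x_i^{(k)}-\log x_i^{(p(k))}|>\Lambda^{-3}.$$
Summing along the chain gives $\|\log\bar x^{(k)}-\log x^{(k)}\|_\infty\le\Lambda^{-2}$.

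By Lemma 4.3 and Eq. (2), $\|\log x^{(k)}-\log x^{(l)}\|\le2|k-l|n^{1/4}$. Hence at most $r_k$ coordinates are reset. The matrix $\widetilde H_k+\operatorname{diag}(\bar x^{(k)})^{-2}$ thus differs from its value at $p(k)$ by a known matrix of rank $O(r_k)$. The Woodbury identity gives its inverse in time $\widetilde O(\mathrm{MM}(r_k))$.

By Eq. (6), the total cost is $\widetilde O(\mathcal T+Tn^2)=\widetilde O(\mathcal T)$. ∎

### 6.4 Approximation Guarantee and Main Result

**Theorem 6.4** (Main result). *Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $\epsilon\in(0,0.5)$. With probability at least $1-(\epsilon/n)^{10}$, Algorithm 1 outputs $w>0$ such that $E:=\{x:x^\top M(w)x\le1\}$ satisfies:*

- $\sum_iw_i=(1\pm\epsilon)d$ *and* $\max_if_i(w)\le1+\epsilon$.
- $\frac1{\sqrt{1+\epsilon}}E\subseteq E^*\subseteq\sqrt{1+\epsilon}\,E$.
- $\frac1{\sqrt{1+\epsilon}}E\subseteq P\subseteq\sqrt{(1+\epsilon)d}\,E$ *and* $\operatorname{vol}(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d}\operatorname{vol}(E^*)$.

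*The running time is*
$$n^{\max\{\omega,\ \omega(1/2)+1/4\}+o(1)}\operatorname{polylog}(1/\epsilon)=O(n^{\omega+o(1)}+n^{2.3})\operatorname{polylog}(1/\epsilon).$$

*Proof.* Algorithm 1 has $O(\Lambda)$ iterations. Each one builds a core program in time $\widetilde O(\mathrm{MM}(n))$, and solves it by one call to Lemma 6.1 and $O(\Lambda)$ calls to Lemma 6.3. The total is $\widetilde O(\mathcal T)$, which Fact 3.1 bounds. A union bound gives the success probability.

By Lemma 4.4, the output has gap at most $9n/t\le\epsilon^2/16$. Lemma 4.1 gives the first two items. The third follows from the second and $E^*\subseteq P\subseteq\sqrt d\,E^*$. ∎

Replacing $\epsilon$ by $\epsilon/(Cd)$, for a constant $C$, changes only logarithmic factors. With that choice, $w/\|w\|_1$ is a design whose determinant is within a factor $1+\epsilon$ of the D-optimal one. The standard lifting $p_i\mapsto(p_i,1)$ [KT93, Kha96] also gives an ellipsoid of $(1+\epsilon)$-minimal volume around any $n$ points that affinely span $\mathbb R^d$.

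## 7 Tensor Generalization and Hardness

### 7.1 Kronecker Products

Li, Song and Yu [LSY24] observed that optimal weights multiply under Kronecker products. For $m$ factors the dimension is $d^m$, so approximating the volume requires exponentially small error in each factor. Theorem 6.4 makes this affordable.

**Corollary 7.1** (Tensor version of Theorem 6.4). *Let $A_1,\dots,A_m\in\mathbb R^{n\times d}$ have rank $d$, and let $P$ be defined by $A_1\otimes\cdots\otimes A_m$. In time $(n^{\omega+o(1)}+n^{2.3})\operatorname{poly}(m,\log(1/\epsilon))$ we can find, with high probability, the Kronecker factors of an ellipsoid inside $P$ of volume at least $e^{-\epsilon}\operatorname{vol}(E^*)$.*

*Proof.* Both $M$ and $f$ are multiplicative on Kronecker products of weights. So a product of optimal weights satisfies the optimality conditions. Run Theorem 6.4 on each factor with accuracy $\epsilon':=\epsilon/(md^m)$, and multiply each output matrix by $1+\epsilon'$. Their Kronecker product lies between $M(w^*)$ and $(1+\epsilon')^{2m}M(w^*)$. Its ellipsoid is contained in $E^*$ and loses a factor of at most $(1+\epsilon')^{md^m}\le e^\epsilon$ in volume. ∎

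### 7.2 Hardness

For invertible square $A$, we have $M(w^*)=A^\top A$. Given integer matrices $X,Y$ with polynomially bounded entries, take
$$A=\begin{pmatrix}X^\top+kI&Y\\0&I\end{pmatrix}$$
with an integer $k=\lfloor\|X\|_F\rfloor+1$. The upper right block of $A^\top A$ is $XY+kY$. So any algorithm that outputs the matrix of $E$ to inverse-polynomial accuracy also multiplies such matrices.

Even the volume alone encodes linear programming.

**Proposition 7.2** (Reduction from linear feasibility). *Let $h_1,\dots,h_k\in\mathbb R^m$ be unit vectors, and let $\gamma$ be the distance from $0$ to their convex hull. For $\delta\in(0,1/2]$, let $A$ have rows $(e_j,0)$ for $j\le m$ and $(\sqrt\delta\,h_i,1)$ for $i\le k$. Then*
$$|\log\det M(w^*)-\delta(1-\gamma^2)|\le\delta^2 .$$

*Proof.* The smallest ball containing the $h_i$ has squared radius $\varrho=1-\gamma^2$. The quantity $-\log\det M(w^*)$ is the maximum of $\log\det Q$ subject to $a^\top Qa\le1$ for every row $a$.

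Write the form $Q$ as $(y,s)\mapsto\|y-s\sqrt\delta\,c\|_{Q'}^2+\theta s^2$, so that $\det Q=\theta\det Q'$. The constraints become $Q'_{jj}\le1$ and $\theta\le1-\delta\|h_i-c\|^2_{Q'}$.

Taking $Q'=I$ gives the value $\log(1-\delta\varrho)\ge-\delta\varrho-\delta^2$. Conversely, let $1-\sigma\le1$ be the least eigenvalue of a feasible $Q'$. As $\operatorname{tr}Q'\le m$, we have $\log\det Q'\le-\chi(1-\sigma)\le-\sigma^2/2$. Also $\log\theta\le-\delta(1-\sigma)\varrho$. The sum is at most $-\delta\varrho+\delta^2/2$. ∎

## 8 Conclusion

We have shown that the John ellipsoid of a symmetric polytope with $n$ pairs of constraints can be computed to high accuracy in $n^{\omega+o(1)}+n^{2.3}$ operations, up to factors polylogarithmic in $1/\epsilon$. Several questions remain.

- The second term of our bound would still be $n^{9/4}$ if $\omega=2$. Can it be removed, as it has been for linear programming [LP26]?
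- Does the same bound hold for inscribed ellipsoids of non-symmetric polytopes?
- Our analysis assumes exact arithmetic. How many bits of precision does the algorithm need?
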